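# Exact ranges of the linesearch parameter for a proximal gradient algorithm with double inertial extrapolations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kesornprom, Inkrong, Witthayarat and Cholamjiak proved weak convergence of a two-step forward-backward algorithm for convex minimization in Hilbert spaces. They assumed summable inertial parameters, step sizes bounded away from zero, and a linesearch parameter $\gamma<1/4$. We determine the exact range of $\gamma$. For summable inertia and step sizes bounded away from zero, weak convergence holds on all solvable problems if and only if $\gamma<3/5$. For summable inertia and no condition on the step sizes, it holds if and only if $\gamma\le 2\sqrt7-5\approx0.2915$. The convergence proofs require only Fréchet differentiability of the smooth term. They also cover small nonsummable inertia when $\gamma$ is strictly below the relevant threshold. When the step sizes are bounded away from zero, they give the rate $o(1/n)$ for the objective values. Necessity follows from two examples in $\ell^2$ with unbounded iterates.

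**Keywords:** forward-backward algorithm; linesearch; inertial extrapolation; weak convergence; sharp threshold

**Mathematics Subject Classification:** 46N10, 47J25, 65K05, 90C25

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. We study the problem

$$\min_{u\in\mathcal H}F(u):=f(u)+g(u),\tag{1.1}$$

where $f:\mathcal H\to\mathbb R$ is convex and Fréchet differentiable, and $g:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The solution set $\Gamma^*$ is assumed to be nonempty, and $F^*$ denotes the optimal value. For every $\beta>0$, the solutions are the fixed points of the forward-backward (FB) operator

$$T_\beta=\operatorname{prox}_{\beta g}\circ(I-\beta\nabla f).$$

When no Lipschitz constant of $\nabla f$ is available, $\beta$ can be found by backtracking. Bello Cruz and Nghia [4] analyzed the FB method with the test

$$\beta\|\nabla f(T_\beta z)-\nabla f(z)\|\le\gamma\|T_\beta z-z\|,$$

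which goes back to Tseng [16], for $\gamma<1/2$. Salzo [12] allowed every $\gamma<1$, assuming that $\nabla f$ is uniformly continuous on weakly compact subsets of $\operatorname{dom}g$. The recent linesearch method of Muñoz García and Roldán [9] for monotone inclusions assumes either uniform continuity of this kind or a positive lower bound on the step sizes.

Kankam, Pholasa and Cholamjiak [6] proposed taking two FB steps, $w=T_\beta z$ and $u=T_\beta w$, subject to the joint test

$$\beta\max\{\|\nabla f(w)-\nabla f(z)\|,\ \|\nabla f(u)-\nabla f(w)\|\}\le\gamma\big(\|z-w\|+\|w-u\|\big).\tag{1.2}$$

Here one step may use the tolerance provided by the other, so the results for the one-step test do not determine the admissible values of $\gamma$. Inertial methods with related linesearches appear in [13, 14].

Kesornprom et al. [7] applied (1.2) at the doubly extrapolated point

$$z_n=u_n+\theta_n(u_n-u_{n-1})+\alpha_n(u_{n-1}-u_{n-2}).$$

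Their main result [7, Theorem 3.5] assumes that $\nabla f$ is uniformly continuous and bounded on bounded sets. It gives weak convergence when

$$\gamma<\tfrac14,\qquad\sum_n(\theta_n+\alpha_n)<\infty,\qquad\liminf_n\beta_n>0.$$

We know of no earlier determination of the exact range of $\gamma$ for this algorithm.

We keep the algorithm unchanged and show that it has two thresholds.

- **Step sizes bounded away from zero.** Under the other hypotheses of [7], weak convergence is guaranteed exactly for $\gamma<3/5$. In this range, summability can be weakened to $\theta_n,\alpha_n\to0$, or to an explicit smallness condition, and $F(u_n)-F^*=o(1/n)$.
- **No condition on the step sizes.** With summable inertia, weak convergence is guaranteed exactly for $\gamma\le\gamma_*:=2\sqrt7-5$. Since $\gamma_*>1/4$, the hypothesis $\liminf\beta_n>0$ can be deleted from [7, Theorem 3.5]. For $\gamma<\gamma_*$, small constant inertia is also allowed.
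- **The role of inertia.** Without inertia, every $\gamma<3/5$ gives weak convergence, with no condition on the step sizes. For $\gamma_*<\gamma<3/5$, inertial parameters with an arbitrarily small sum can make the iterates unbounded.

None of the convergence results uses uniform continuity of $\nabla f$. Both counterexamples satisfy the continuity assumption of [7], and both are infinite-dimensional.

Section 2 collects the tools. Section 3 proves the convergence theorems. Section 4 constructs the two examples, and Section 5 concludes.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$. The proximal operator is $\operatorname{prox}_{\beta g}=(I+\beta\partial g)^{-1}$. Hence

$$w=T_\beta z\iff z-w-\beta\nabla f(z)\in\beta\,\partial g(w),\tag{2.1}$$

and in this case

$$\frac{z-w}{\beta}+\nabla f(w)-\nabla f(z)\in\partial F(w).\tag{2.2}$$

**Fact 2.1.** [3] *Let $f,g$ be as in (1.1).*

*(i) The map $\nabla f$ is norm-to-norm continuous, and the graph of $\partial F$ is closed.*

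*(ii) The map $\operatorname{prox}_{\beta g}$ is nonexpansive. As $\beta\downarrow0$, $\operatorname{prox}_{\beta g}x$ converges in norm to the projection of $x$ onto $\overline{\operatorname{dom}g}$.*

The next property is well known for $z\in\operatorname{dom}g$; see [4, 12]. We need it for all $z$.

**Lemma 2.2.** *If $z\in\mathcal H$ and $0<\beta<\beta'$, then $\|z-T_\beta z\|\le\|z-T_{\beta'}z\|$.*

*Proof.* Put $p=z-T_\beta z$ and $p'=z-T_{\beta'}z$. By (2.1), monotonicity of $\partial g$, and the Cauchy–Schwarz inequality,

$$0\le\Big\langle \frac p\beta-\frac{p'}{\beta'},p'-p\Big\rangle\le(\|p'\|-\|p\|)\Big(\frac{\|p\|}\beta-\frac{\|p'\|}{\beta'}\Big).$$

The right side would be negative if $\|p\|>\|p'\|$. □

**Lemma 2.3.** [11] *Let $C\subset\mathcal H$ be nonempty. Suppose that $\lim_n\|u_n-v\|$ exists for all $v\in C$ and that $C$ contains all weak cluster points of $\{u_n\}$. Then $\{u_n\}$ has a weak limit in $C$.*

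## 3. Algorithm and convergence theorems

We distinguish two assumptions.

**(A1)** The functions $f,g$ are as in (1.1), and $\Gamma^*\ne\emptyset$.

**(A2)** On each bounded set, $\nabla f$ is bounded and uniformly continuous.

Only (A1) is assumed in this section. We call $\beta$ *admissible at $z$* if (1.2) holds with $w=T_\beta z$ and $u=T_\beta w$.

**Algorithm 3.1.** [7]

**Initialization.** Choose $\gamma,\delta>0$, $\sigma\in(0,1)$, nonnegative sequences $\{\theta_n\}$ and $\{\alpha_n\}$, and $u_{-1},u_0,u_1\in\mathcal H$. Set $n=1$.

**Step 1.** Put $z_n=u_n+\theta_n(u_n-u_{n-1})+\alpha_n(u_{n-1}-u_{n-2})$. Let $\beta_n$ be the largest of $\delta,\delta\sigma,\delta\sigma^2,\dots$ that is admissible at $z_n$.

**Step 2.** Put $w_n=T_{\beta_n}z_n$ and $u_{n+1}=T_{\beta_n}w_n$. Increase $n$ by one and return to Step 1.

Throughout, we use the notation

$$\rho_n=\|z_n-w_n\|+\|w_n-u_{n+1}\|,\qquad D_n=\|u_n-u_{n-1}\|^2,$$

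$$\kappa=\kappa(\gamma)=\frac{3-10\gamma-\gamma^2}{4},\qquad\mu=\frac{3-5\gamma}{8}.$$

Thus $\kappa\ge0$ exactly when $\gamma\le\gamma_*$, and $\mu>0$ exactly when $\gamma<3/5$.

The first lemma extracts information from rejected steps, as in [4, 16].

**Lemma 3.2.** *Suppose that $x_j\to x$, that $0<\tau_j\to0$, and that $\tau_j$ is not admissible at $x_j$. Then $\|x_j-T_{\tau_j}x_j\|/\tau_j\to0$ and $x\in\Gamma^*$. In particular, the linesearch terminates at every point of $\mathcal H$.*

*Proof.* Put $y_j=T_{\tau_j}x_j$ and $y_j'=T_{\tau_j}y_j$. Let $\bar x$ be the projection of $x$ onto $\overline{\operatorname{dom}g}$. Since

$$\|y_j-\operatorname{prox}_{\tau_jg}x\|\le\|x_j-x\|+\tau_j\|\nabla f(x_j)\|,$$

Fact 2.1 gives $y_j\to\bar x$. The same argument gives $y_j'\to\bar x$. Failure of (1.2) implies

$$\gamma\|x_j-y_j\|/\tau_j<\max\{\|\nabla f(y_j)-\nabla f(x_j)\|,\ \|\nabla f(y_j')-\nabla f(y_j)\|\}.$$

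The right side is bounded, so $x_j-y_j\to0$ and $x=\bar x$. Therefore the right side tends to zero. Now (2.2) and Fact 2.1(i) give $0\in\partial F(x)$.

If every $\delta\sigma^k$ were rejected at a point $z$, it would follow that $z\in\Gamma^*$. But every step size is admissible at a solution. □

The two thresholds come from the following estimates.

**Lemma 3.3.** *Let $\beta$ be admissible at $z$. Put $w=T_\beta z$, $u=T_\beta w$ and $\rho=\|z-w\|+\|w-u\|$. Then, for all $v\in\operatorname{dom}g$,*

$$\|u-v\|^2+4\beta\big(F(u)-F(v)\big)\le\|z-v\|^2-\kappa\rho^2,\tag{3.1}$$

$$\beta\big(F(u)-F(v)\big)\le(1+\gamma)\rho\,\big(\|z-v\|-\mu\rho\big).\tag{3.2}$$

*Moreover,*

$$(1-\gamma)\rho\le2\|z-w\|.\tag{3.3}$$

*Proof.* Write $p=z-w$, $a=\|p\|$, $b=\|w-u\|$ and $e=\beta(\nabla f(w)-\nabla f(z))$. Then $\|e\|\le\gamma\rho$. Since $a=\rho-b$,

$$a^2+3b^2-2\gamma\rho b=\rho^2+4b^2-2(1+\gamma)\rho b\ge\Big(1-\frac{(1+\gamma)^2}{4}\Big)\rho^2.\tag{3.4}$$

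By (2.1) and convexity,

$$\beta g(v)\ge\beta g(w)+\langle p-\beta\nabla f(z),v-w\rangle,$$

$$f(v)\ge f(z)+\langle\nabla f(z),v-z\rangle\ge f(w)+\langle\nabla f(w),p\rangle+\langle\nabla f(z),v-z\rangle.$$

Hence $\beta(F(w)-F(v))\le\langle p,w-v\rangle-\langle e,p\rangle$, which gives

$$2\beta(F(w)-F(v))\le\|z-v\|^2-\|w-v\|^2-a^2+2\gamma\rho a.\tag{3.5}$$

The same argument for the second step gives

$$2\beta(F(u)-F(v))\le\|w-v\|^2-\|u-v\|^2-b^2+2\gamma\rho b.\tag{3.6}$$

Taking $v=w$ in (3.6), we obtain

$$2\beta(F(u)-F(w))\le-2b^2+2\gamma\rho b.\tag{3.7}$$

Add (3.5), (3.6) and (3.7), and use (3.4). This proves (3.1), because $1-(1+\gamma)^2/4-2\gamma=\kappa$.

Nonexpansiveness of $\operatorname{prox}_{\beta g}$ gives $b\le\|p+e\|\le a+\gamma\rho$. This proves (3.3). It also gives

$$2\langle p+e,p\rangle=\|p+e\|^2+a^2-\|e\|^2\ge a^2+b^2-\gamma^2\rho^2.$$

By (2.2), $p+e\in\beta\partial F(w)$. Consequently,

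$$2\beta(F(w)-F(v))\le2\langle p+e,z-v-p\rangle\le2(1+\gamma)\rho\|z-v\|-a^2-b^2+\gamma^2\rho^2.$$

Add (3.7) and use (3.4) again. This proves (3.2), because $1-(1+\gamma)^2/4-\gamma^2=2(1+\gamma)\mu$. □

The next criterion uses earlier iterates as comparison points in a Fejér-type inequality, an idea also used in [8].

**Lemma 3.4.** *Let $\gamma<3/5$ and let $\{u_n\}$ be generated by Algorithm 3.1. Suppose that $\{u_n\}$ is bounded and $z_n-u_n\to0$. Suppose also that there are numbers $\lambda_k\ge\beta_k$ with the following property: for each bounded $B\subset\operatorname{dom}g$ there is a sequence $\eta_m\to0$ such that*

$$\|u_n-v\|^2+\sum_{k=m}^{n-1}\lambda_k\big(F(u_{k+1})-F(v)\big)\le\|u_m-v\|^2+\eta_m\qquad(n\ge m,\ v\in B).\tag{3.8}$$

*Then $\{u_n\}$ converges weakly to a point of $\Gamma^*$, $\liminf_nF(u_n)=F^*$, and $\sum_n\beta_n(F(u_{n+1})-F^*)<\infty$.*

*Proof.* Taking $v\in\Gamma^*$ in (3.8) shows that $\lim_n\|u_n-v\|$ exists and that $\sum_k\lambda_k(F(u_{k+1})-F^*)<\infty$. In the rest of the proof we take $B=\{u_n:n\ge2\}$.

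Suppose that $\liminf F(u_n)>F^*$. Then $\sum\lambda_k<\infty$. We claim that

$$\zeta_m:=\sum_{k\ge m}\lambda_k\big(F(u_m)-F(u_{k+1})\big)_+$$

tends to zero along a subsequence. If $\{F(u_m)\}$ has a bounded subsequence, that subsequence works. Otherwise $F(u_m)\to\infty$. Then infinitely many $m$ satisfy $F(u_m)=\min_{k\ge m}F(u_k)$, and $\zeta_m=0$ for these $m$.

With $v=u_m$, inequality (3.8) gives $\sup_{n\ge m}\|u_n-u_m\|^2\le\eta_m+\zeta_m$. Hence $\{u_n\}$ and $\{z_n\}$ converge in norm. Since $\beta_n\to0$, the step $\beta_n/\sigma$ is rejected at $z_n$ for all large $n$. Lemmas 3.2 and 2.2 yield $\|z_n-w_n\|/\beta_n\to0$, and (3.3) yields $\rho_n/\beta_n\to0$. Now (3.2) with $v\in\Gamma^*$ gives $F(u_{n+1})\to F^*$, a contradiction. Thus $\liminf F(u_n)=F^*$.

Fix $\varepsilon>0$. For large $n$, let $m(n)$ be the largest $m\le n$ with $F(u_m)\le F^*+\varepsilon$. Then $m(n)\to\infty$. For $m=m(n)$ and $v=u_m$, all terms of the sum in (3.8) are nonnegative. Hence $\|u_n-u_{m(n)}\|^2\le\eta_{m(n)}\to0$.

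Every weak cluster point of $\{u_n\}$ therefore lies in the weakly closed set $\{F\le F^*+\varepsilon\}$. Since $\varepsilon$ is arbitrary, Lemma 2.3 completes the proof. □

To treat nonsummable inertia, we use an energy in the manner of Alvarez and Attouch [1], with a two-step version of the weights of Attouch and Cabot [2]. Suppose that

$$\theta_n\le\theta,\quad\alpha_n\le\alpha\quad\text{for all }n,\qquad s:=\theta+\alpha<\tfrac12.\tag{3.9}$$

By the contraction principle, there is a sequence $\{t_n\}_{n\ge0}$ in $[1,1/(1-s)]$ such that

$$t_n=1+\theta_{n+1}t_{n+1}+\alpha_{n+2}t_{n+2}.$$

For $v\in\operatorname{dom}g$, write $\varphi_n=\|u_n-v\|^2$ and define

$$\Phi_n(v)=\varphi_n+(t_{n-1}-1)(\varphi_n-\varphi_{n-1})+\alpha_nt_n(\varphi_{n-1}-\varphi_{n-2}),$$

$$S_n=\theta_nD_n+\alpha_nD_{n-1},\qquad R_n=(1+s)S_n+\alpha(D_n+D_{n-1}).$$

The Cauchy–Schwarz inequality gives

$$\|z_n-u_n\|^2\le sS_n,\qquad D_{n+1}\le\big(\rho_n+\sqrt{sS_n}\big)^2\le\frac{\rho_n^2}{1-s}+S_n.\tag{3.10}$$

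**Lemma 3.5.** *Assume (3.9) and $\gamma<3/5$.*

*(i) For all $v\in\operatorname{dom}g$,*

$$\Phi_{n+1}(v)+4t_n\beta_n\big(F(u_{n+1})-F(v)\big)\le\Phi_n(v)+t_n(R_n-\kappa\rho_n^2).\tag{3.11}$$

*(ii) If $\sup_n\Phi_n(v)<\infty$ for some $v$, then $\{u_n\}$ is bounded.*

*(iii) If $\sum_n(\rho_n^2+D_n)<\infty$, then the conclusions of Lemma 3.4 hold.*

*Proof.* (i) Put $\Delta_n=\varphi_n-\varphi_{n-1}$. Expanding the square gives

$$\begin{aligned}\|z_n-v\|^2&=\varphi_n+\theta_n\Delta_n+\alpha_n\Delta_{n-1}+S_n+2\alpha_n\langle u_n-u_{n-1},u_{n-1}-u_{n-2}\rangle+\|z_n-u_n\|^2\\&\le\varphi_n+\theta_n\Delta_n+\alpha_n\Delta_{n-1}+R_n.\end{aligned}$$

The recursion for $t_n$ gives $\Phi_{n+1}(v)-\Phi_n(v)=t_n(\Delta_{n+1}-\theta_n\Delta_n-\alpha_n\Delta_{n-1})$. Now apply (3.1).

(ii) If $\varphi_n\ge\max\{\varphi_{n-1},\varphi_{n-2}\}$, then

$$\Phi_n(v)\ge(1-\alpha_nt_n)\varphi_n\ge\frac{1-2s}{1-s}\varphi_n.$$

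Hence there is a constant $C$ such that $\varphi_n\le\max\{\varphi_{n-1},\varphi_{n-2},C\}$ for every $n$.

(iii) The last term of (3.11) is absolutely summable and does not depend on $v$. Taking $v\in\Gamma^*$ and using (ii), we see that $\{u_n\}$ is bounded. Since $D_n\to0$, we have $z_n-u_n\to0$, and $\Phi_n(v)-\|u_n-v\|^2\to0$ uniformly for $v$ in bounded sets. Summing (3.11) gives (3.8) with $\lambda_k=4t_k\beta_k$. □

In the next two theorems, $\{u_n\}$ is generated by Algorithm 3.1 with bounded inertial parameters, and

$$\theta=\limsup_n\theta_n,\qquad\alpha=\limsup_n\alpha_n,\qquad s=\theta+\alpha.$$

**Theorem 3.6.** *Assume (A1) and one of the following conditions:*

*(a) $\gamma\le2\sqrt7-5$ and $\sum_n(\theta_n+\alpha_n)<\infty$;*

*(b) $\gamma<2\sqrt7-5$ and $s(1+s)+2\alpha<\kappa(1-s)^2$.*

*Then $\{u_n\}$ converges weakly to a point of $\Gamma^*$, and $\liminf_nF(u_n)=F^*$.*

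*Proof.* Fix $v^*\in\Gamma^*$.

(a) Since $\kappa\ge0$, inequality (3.1) gives

$$\|u_{n+1}-v^*\|\le\|z_n-v^*\|\le(1+2\theta_n+2\alpha_n)\max_{k\le n}\|u_k-v^*\|.$$

As in [7], it follows that $\{u_n\}$ is bounded, and therefore $\sum\|z_n-u_n\|<\infty$. For $v$ in a bounded set $B$, we have $\|z_n-v\|^2\le\|u_n-v\|^2+C_B\|z_n-u_n\|$ with a constant $C_B$. Summing (3.1) gives (3.8) with $\lambda_k=4\beta_k$, so Lemma 3.4 applies.

(b) Since $\kappa<1$, the hypothesis forces $s<1/3$. Increase $\theta$ and $\alpha$ slightly and discard finitely many iterations. We may then assume both (3.9) and the strict inequality in (b).

Put $\Sigma_N=\sum_{n=1}^ND_{n+1}$, and let $C$ denote constants independent of $N$. Collecting the coefficients of $D_{n+1}$ and using the recursion for $t_n$, we get

$$\sum_{n=1}^Nt_nS_n\le C+\sum_{n=1}^N(t_n-1)D_{n+1}.$$

Together with (3.10) and $t_n\le1/(1-s)$, this gives

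$$\sum_{n=1}^Nt_n\rho_n^2\ge(1-s)\Sigma_N-C,\qquad\sum_{n=1}^Nt_nR_n\le\frac{s(1+s)+2\alpha}{1-s}\Sigma_N+C.$$

Summing (3.11), we find $\varepsilon>0$ such that $\Phi_{N+1}(v^*)+\varepsilon\Sigma_N\le C$ for all $N$.

By Lemma 3.5(ii), $\{u_n\}$ is bounded. Thus $\{\Phi_n(v^*)\}$ is bounded below and $\sum D_n<\infty$. Then $\sum R_n<\infty$, and (3.11) gives $\sum\rho_n^2<\infty$ because $\kappa>0$. Apply Lemma 3.5(iii). □

**Theorem 3.7.** *Assume (A1) and $\gamma<3/5$.*

*(a) Suppose that $\underline\beta:=\liminf_n\beta_n>0$ and*

$$s<(1-s)\,\mu\sqrt{\underline\beta/\delta}.\tag{3.12}$$

*Then $\{u_n\}$ converges weakly to a point of $\Gamma^*$, and $F(u_n)-F^*=o(1/n)$. Condition (3.12) holds, in particular, when $\theta_n,\alpha_n\to0$.*

*(b) If $\theta_n=\alpha_n=0$ for all $n$, then $\{u_n\}$ converges weakly to a point of $\Gamma^*$, with no assumption on $\{\beta_n\}$.*

*Proof.* Put $G_n=F(u_n)-F^*$. After discarding one iteration, $G_n$ is finite for all $n\ge1$.

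(a) Condition (3.12) forces $s<1/2$. Increase $\theta,\alpha$ slightly, decrease $\underline\beta$ slightly, and discard finitely many iterations. We may then assume (3.9), (3.12) and $\beta_n\ge\underline\beta$ for all $n$. By (3.2) with $v=u_n$ and Young's inequality,

$$G_{n+1}-G_n\le\frac{1+\gamma}{2\mu}\Big(\frac{\|z_n-u_n\|^2}{\underline\beta}-\frac{\mu^2\rho_n^2}{\delta}\Big).\tag{3.13}$$

Put $\chi=s/(1-s)$, $\bar S_n=\theta D_n+\alpha D_{n-1}$ and $V_n=sD_n+\alpha D_{n-1}$. Since $S_n\le\bar S_n$, (3.10) gives

$$V_{n+1}-V_n=sD_{n+1}-\bar S_n\le\chi\rho_n^2-(1-s)\bar S_n.\tag{3.14}$$

Hence $\|z_n-u_n\|^2\le s\bar S_n\le\chi^2\rho_n^2+\chi(V_n-V_{n+1})$. By (3.13), the nonnegative sequence

$$E_n=G_n+\frac{(1+\gamma)\chi}{2\mu\underline\beta}V_n$$

satisfies

$$E_{n+1}\le E_n-\frac{1+\gamma}{2\mu}\Big(\frac{\mu^2}{\delta}-\frac{\chi^2}{\underline\beta}\Big)\rho_n^2.$$

The expression in parentheses is positive by (3.12), so $\sum\rho_n^2<\infty$. Then (3.14) gives $\sum\bar S_n<\infty$, and (3.10) gives $\sum D_n<\infty$.

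Lemma 3.5(iii) now yields weak convergence and $\sum G_n<\infty$. The sequence $\{E_n\}$ is therefore summable and nonincreasing, so $G_n\le E_n=o(1/n)$.

(b) Here $z_n=u_n$, and (3.2) gives $(1+\gamma)\mu\rho_n^2\le\delta(G_n-G_{n+1})$. Since $D_{n+1}\le\rho_n^2$, Lemma 3.5(iii) applies. □

**Remark 3.8.** The conditions of Theorem 3.6 involve only parameters chosen by the user. For example, (b) holds for $\gamma=0.1$, $\theta_n\equiv0.15$ and $\alpha_n\equiv0.04$. If $\nabla f$ is $L$-Lipschitz on $\mathcal H$, then every $\beta\le\gamma/L$ is admissible. In that case $\beta_n\ge\min\{\delta,\sigma\gamma/L\}$, so the step-size hypothesis of Theorem 3.7(a) is automatic.

## 4. Examples and sharpness

In both examples we first prescribe the iterates and the gradients, and then construct a function that fits them. This is the viewpoint of convex interpolation [15]. The following lemma uses a version of Nesterov's smoothing of a maximum [10].

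**Lemma 4.1.** *For $i\in\mathbb N$, let $\ell_i$ be a continuous affine function with gradient $s_i$ and $\ell_i(0)\le0$. Let $X_i$ be a finite set such that*

$$\ell_i(x)>\max\{0,\ell_j(x)\}\qquad(x\in X_i,\ j\ne i).$$

*Suppose that either (a) $s_i\to0$, or (b) on each bounded set, all but finitely many $\ell_i$ are nonpositive.*

*Then there is a convex, Fréchet differentiable $f\ge0$ with $f(0)=0$ and $\nabla f=s_i$ on $X_i$ for every $i$. In case (a), $\nabla f$ is bounded and uniformly continuous on $\mathcal H$. In case (b), it is Lipschitz on bounded sets.*

*Proof.* In both cases $\limsup_j\ell_j(x)\le0$ for each $x$. We can therefore choose $\varepsilon_i>0$ such that $\ell_i(x)-\varepsilon_i\ge\max\{0,\sup_{j\ne i}\ell_j(x)\}$ on $X_i$. Let $\Omega=\{\lambda\in[0,1]^{\mathbb N}:\sum\lambda_i\le1\}$ and define

$$f(x)=\max_{\lambda\in\Omega}J(x,\lambda),\qquad J(x,\lambda)=\sum_i\Big(\lambda_i\ell_i(x)-\frac{\varepsilon_i}{2}\lambda_i^2\Big).$$

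In case (a), the maximum exists because $J(x,\cdot)$ is upper semicontinuous on $\Omega$, which is compact in the product topology. In case (b), indices with $\ell_i(x)\le0$ can be omitted, so only finitely many indices matter on each bounded set. The function $f$ is finite, convex and nonnegative, and $f(0)=0$.

Let $\lambda,\lambda'$ be maximizers at $x,x'$, and put $G=\sum\lambda_is_i$ and $G'=\sum\lambda_i's_i$. Optimality of $\lambda$ gives

$$J(x,\lambda)\ge J(x,\lambda')+\tfrac12\sum_i\varepsilon_i(\lambda_i-\lambda_i')^2.$$

Adding the symmetric inequality, we obtain

$$\sum_i\varepsilon_i(\lambda_i-\lambda_i')^2\le\langle G-G',x-x'\rangle.\tag{4.1}$$

Thus the maximizer is unique, and $G=G(x)$ is a subgradient of $f$ at $x$.

In case (a), $G$ is bounded, so (4.1) shows that each $\lambda_i(\cdot)$ is uniformly continuous. The series for $G$ converges uniformly, so $G$ is uniformly continuous. In case (b), (4.1) and the Cauchy–Schwarz inequality show that $G$ is Lipschitz on bounded sets. In both cases, the estimate

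$$0\le f(x')-f(x)-\langle G,x'-x\rangle\le\langle G'-G,x'-x\rangle$$

shows that $f$ is Fréchet differentiable with gradient $G$.

Finally, let $x\in X_i$ and $c=\ell_i(x)-\varepsilon_i\ge0$. Then

$$J(x,\lambda)\le c+\varepsilon_i\lambda_i-\tfrac12\varepsilon_i\lambda_i^2\le c+\tfrac12\varepsilon_i,$$

with equality at the $i$-th unit vector. Hence $\nabla f(x)=s_i$. □

### 4.1. Divergence with constant step sizes

**Theorem 4.2.** *Let $\gamma\ge3/5$, $\delta>0$ and $\sigma\in(0,1)$. For every sufficiently large integer $N$, there is a problem on $\ell^2$ satisfying (A1) and (A2), with $g=0$, that has the following property. For $\theta_n=(n+N-1)^{-2}$, $\alpha_n=0$ and suitable starting points, Algorithm 3.1 yields $\beta_n=\delta$ for all $n$ and $\|u_n\|\to\infty$.*

*Proof.* Take an orthonormal family consisting of a vector $e$ and vectors $e_k,h_k$ for $k\in\mathbb N$. For large $k$, define

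$$q_k=\frac{e_{k+1}-e_k}{\sqrt k},\qquad c_k=\Big(\frac5{4k}-\frac2{5k^2}\Big)^{1/2},\qquad w_k=(\log\log k)\,e+c_kh_k+\frac{7e_{k-1}-8e_k}{20k^{3/2}},$$

$$u_{k+1}=w_k-q_k,\qquad z_k=u_k+k^{-2}(u_k-u_{k-1}),\qquad p_k=z_k-w_k.$$

We shall construct $f$ such that, for $k\ge N$,

$$\delta\nabla f(z_k)=p_k,\qquad\delta\nabla f(w_k)=q_k,\qquad\delta\nabla f(u_{k+1})=-q_k/2.\tag{4.2}$$

Put $m_k=(u_k+z_k)/2$ and define the affine functions

$$Q_k(x)=\langle q_k,x\rangle,\qquad Q_k^-=-\tfrac12Q_k,\qquad P_k(x)=Q_{k-1}^-(m_k)+\langle p_k,x-m_k\rangle.$$

*The functions $Q_j$ and $Q_j^-$.* Write $t=1/k$, and note that $\|z_k-u_k\|=O(t^{5/2})$. Up to errors $O(t^3)$, the values of $Q_j$ are as follows.

| | $j=k-2$ | $j=k-1$ | $j=k$ | $j=k+1$ |
|---|---|---|---|---|
| at $w_k$ | $0.35t^2$ | $-0.75t^2$ | $0.4t^2$ | $0$ |
| at $u_{k+1}$ and $z_{k+1}$ | $0.35t^2$ | $t-0.25t^2$ | $-2t+0.4t^2$ | $t-0.5t^2$ |

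For all other $j$, the values are $O(t^3)$, uniformly in $j$. Hence, for large $k$, the unique largest of the functions $Q_j,Q_j^-$ at $w_k$ is $Q_k$. At $u_{k+1}$ and $z_{k+1}$ it is $Q_k^-$, with value $t-0.2t^2+O(t^3)$. These largest values are positive.

*The functions $P_k$.* Up to errors of norm $o(\sqrt t)$,

$$p_k=-q_{k-1}+c_k(h_{k-1}-h_k),\qquad u_k-u_{k-1}=q_{k-2}-q_{k-1}+c_k(h_{k-1}-h_{k-2}).$$

Thus $\langle p_k+q_{k-1}/2,\,u_k-u_{k-1}\rangle=\frac{11}4t+o(t)>0$, and consequently

$$P_k(u_k)<Q_{k-1}^-(u_k),\qquad P_k(z_k)>Q_{k-1}^-(z_k).$$

The $e$-coordinate of $p_k$ is $-(1+o(1))/(k\log k)$, so it contributes $o(t)$ to $\langle p_k,m_k\rangle$. The other coordinates contribute $\frac{13}4t+o(t)$. Therefore $P_k(0)=-\frac94t+o(t)$.

Now let $x$ be any $w_j$, or any $u_j$ or $z_j$ with $j\ne k$, where $j\ge N$. The $e$-coordinate contributes negatively to $\langle p_k,x\rangle$. The other coordinates contribute zero unless $|j-k|\le4$. For such $j$, they contribute at most $\frac54t+o(t)$ if $x=w_j$. If $x=u_j$ or $x=z_j$, they contribute

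$$\langle q_{k-1},q_{j-1}\rangle+c_k^2\langle h_{k-1}-h_k,h_{j-1}\rangle+o(t)\le o(t).$$

In all cases $P_k(x)\le-t+o(t)<0$, uniformly in $j$.

For large $N$, Lemma 4.1(a) therefore applies to the functions $P_k,Q_k,Q_k^-$ with $k\ge N$, and the respective sets $\{z_k\},\{w_k\},\{u_{k+1}\}$. Dividing the resulting function by $\delta$ gives (4.2), (A2) and $0\in\Gamma^*$. In particular, $T_\delta z_k=w_k$ and $T_\delta w_k=u_{k+1}$.

*The linesearch.* We have $\|q_k\|^2=2t$ and

$$\langle p_k,q_k\rangle=\frac1{\sqrt{k(k-1)}}-0.4t^2+O(t^3)=t+0.1t^2+O(t^3).$$

Furthermore,

$$\begin{aligned}\|p_k\|^2&=\|w_{k-1}-w_k\|^2+\|q_{k-1}\|^2-2Q_{k-1}(w_{k-1}-w_k)+O(t^3)\\&=(2.5t+0.45t^2)+(2t+2t^2)-2.3t^2+o(t^2)\\&=4.5t+0.15t^2+o(t^2).\end{aligned}$$

It follows that $\|p_k-q_k\|^2=4.5t-0.05t^2+o(t^2)$. For large $k$ we thus have $\|p_k-q_k\|<\frac32\|q_k\|<\|p_k\|$, and so

$$\max\Big\{\|p_k-q_k\|,\ \frac32\|q_k\|\Big\}\le\frac35\big(\|p_k\|+\|q_k\|\big).$$

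By (4.2), $\delta$ is admissible at $z_k$. Started from $u_{N-2},u_{N-1},u_N$, the algorithm therefore produces the prescribed sequence, whose $e$-coordinate tends to infinity. □

### 4.2. Divergence above $2\sqrt7-5$

**Theorem 4.3.** *Let $2\sqrt7-5<\gamma<1$, $\delta>0$, $\sigma\in(0,1)$ and $\bar\theta>0$. There is a problem on $\ell^2$ satisfying (A1), with $g$ continuous and $\nabla f$ Lipschitz on bounded sets, that has the following property. For $\alpha_n=0$, suitable $\theta_n\ge0$ with $\sum_n\theta_n\le\bar\theta$, and suitable starting points, Algorithm 3.1 generates an unbounded sequence.*

Since $\kappa<0$, one iteration can move away from a point that has a smaller objective value. We repeat such an iteration in successive planes, adding a new orthogonal direction each time, in the spirit of Hundal's example [5]. The step sizes increase along this chain, so the chain must be finite. A small inertial step then starts a new chain.

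*Proof.* Fix $\omega\in(1,1/\sigma)$. Decreasing $\bar\theta$ if necessary, assume that $\bar\theta<1-1/\omega$. Write $\ell^2=\mathcal H_0\oplus\mathcal H_1$, with both summands infinite-dimensional. A bar over a point denotes its $\mathcal H_0$-component.

**Step 1: a planar model.** Fix $\gamma_0\in(\gamma_*,\min\{\gamma,1/3\})$ and define the positive numbers

$$a=\frac{3-\gamma_0}4,\qquad b=\frac{1+\gamma_0}4,\qquad\nu=\frac{1-3\gamma_0}4,\qquad\eta=-\frac{\kappa(\gamma_0)}4.$$

They satisfy

$$a+b=1,\qquad a=2\gamma_0+3\nu,\qquad b=\gamma_0+\nu,\qquad S:=\eta+2ab+2\nu=\tfrac12-\eta.$$

For large $M$ and $\tau\in\{0,a,1\}$, put $\mathbf n_\tau=((\tau+\eta)/M,\,-1)\in\mathbb R^2$. Define

$$p=\gamma_0\mathbf n_0+(\gamma_0+2\nu)\mathbf n_a+\nu\mathbf n_1,\qquad q=\gamma_0\mathbf n_a+\nu\mathbf n_1,$$

$$Z=(M,0),\qquad Y=Z+2p,\qquad W=Z-p,\qquad U=W-q=(M-S/M,\,1).$$

Then $\|U\|^2=M^2+2\eta+S^2/M^2$, so $\lambda:=\|U\|/M>1$. Let

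$$L_0(y)=\langle\mathbf n_0,y-Z\rangle,\qquad L_a(y)=\langle\mathbf n_a,y-W\rangle,\qquad L_1(y)=\langle\mathbf n_1,y-U\rangle.$$

The five points $Y,Z+p,Z,W,U$ have first coordinates $M+O(1/M)$ and second coordinates $-2a,-a,0,a,1$. As $M\to\infty$, we have $L_\tau(0)\to-\eta$, and $L_\tau(y)\to\tau-y_2$ at each of these points. Fix $M$ so large that:

- at each of the five points, $L_\tau(y)$ has the sign of $\tau-y_2$, and is zero when $\tau=y_2$;
- $L_\tau(0)\le-\eta/2$ and $\gamma_0\|\mathbf n_\tau\|<\gamma$ for each $\tau$;
- the five points have positive first coordinates and positive mutual inner products.

Finally, fix $\varepsilon>0$ such that $6\varepsilon^2\le\gamma_0\eta$ and $\gamma_0\|\mathbf n_\tau\|+2\varepsilon\le\gamma$ for each $\tau$.

**Step 2: the trajectory in $\mathcal H_0$.** Take $u_{-1}=u_0=0$ and $0\ne u_1\in\mathcal H_0$. We construct the iterations in finite blocks $j=1,2,\dots$. A *new* vector means a unit vector of $\mathcal H_0$ orthogonal to all vectors used so far.

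Suppose that block $j$ starts with iteration $n$. Put $v=\bar u_n$ and $d=\bar u_n-\bar u_{n-1}$. Let $\mathcal P\subset\mathcal H_0$ be the finite set of points already constructed, including $0$. We maintain the property

$$d\ne0,\qquad\langle d,x-v\rangle\le0\quad(x\in\mathcal P),\tag{4.3}$$

which holds for $j=1$.

Set $\theta_n=2^{-j-1}\bar\theta$ and $r_0=\theta_n\|d\|/\|Y\|$. In the span of $d$ and a new vector, choose an orthonormal pair $e_0,h_0$ such that $\theta_nd=r_0(Y_1e_0+Y_2h_0)$. Recursively, let

$$r_{k+1}=\lambda r_k,\qquad e_{k+1}=(U_1e_k+h_k)/\|U\|,$$

and let $h_{k+1}$ be new. For $y\in\mathbb R^2$ and $x\in\ell^2$, write

$$[y]_k=v+r_k(y_1e_k+y_2h_k),\qquad\pi_k(x)=r_k^{-1}\big(\langle x-v,e_k\rangle,\langle x-v,h_k\rangle\big),$$

and put $\Lambda_{k,\tau}=r_k^2\,L_\tau\circ\pi_k$. Note that $[U]_k=[Z]_{k+1}$.

The block begins with an *opening iteration*, whose triple $(\bar z_n,\bar w_n,\bar u_{n+1})$ is

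$$\big([Y]_0,\ [Z+p]_0,\ [Z]_0\big).$$

It continues with *regular iterations* labelled $k=0,\dots,K$, whose triples are

$$\big([Z]_k+\vartheta_k([Z]_k-[Z]_{k-1}),\ [W]_k,\ [U]_k\big).$$

Here $\vartheta_k$ is the inertial parameter of the iteration. We take $\vartheta_0=0$, so the corresponding term is absent. The numbers $\vartheta_1,\dots,\vartheta_K>0$ will be chosen small.

*Stage $k$* consists of regular iteration $k$, except that stage $0$ also includes the opening iteration. The points of a stage are the entries of its triples. We record three properties.

*Earlier points.* Let $x\in\mathcal P$. By (4.3), $\pi_0(x)=-cY$ for some $c\ge0$. Since $\langle Y,U\rangle>0$, for $k\ge1$ we have $\pi_k(x)=-c'Z$ for some $c'\ge0$. Because $L_\tau(Y),L_\tau(Z)\ge0>L_\tau(0)$, it follows that

$$\Lambda_{k,\tau}(x)\le r_k^2L_\tau(0)\le-\eta r_k^2/2\qquad(x\in\mathcal P).\tag{4.4}$$

*Later points of the block.* For $i>k$ and $y\in\{Z,W,U\}$, the recursion gives

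$$\pi_k([y]_i)=cU,\qquad c=\frac{y_1}{M}\Big(\frac{U_1}{M}\Big)^{i-k-1}\in(0,1].$$

We have $c=1$ only for $i=k+1$ and $y=Z$. Since $L_\tau(cU)=cL_\tau(U)+(1-c)L_\tau(0)$, all values $\Lambda_{k,\tau}([y]_i)$ are negative, except that $\Lambda_{k,1}([Z]_{k+1})=0$. At the extrapolated point of stage $k+1$, however, $\Lambda_{k,1}$ equals $-\vartheta_{k+1}r_k^2L_1(Z)<0$. Thus, for small positive $\vartheta_1,\dots,\vartheta_K$,

$$\Lambda_{k,\tau}<0\quad\text{at all points of stages }k+1,\dots,K.\tag{4.5}$$

*The next block.* Put $v'=[U]_K$ and $d'=[U]_K-[Z]_K$. Then

$$\langle d',x-v'\rangle=r_K^2\langle U-Z,\pi_K(x)-U\rangle.$$

This vanishes at $x=v'$ and equals $-r_K^2\langle p+q,q\rangle<0$ at $x=[W]_K$.

Take $K\ge1$ so large that $\|x-v\|\le Mr_K$ on $\mathcal P$, and first let all $\vartheta_k$ be zero. Every remaining point then has $\pi_K(x)=(y_1,0)$ with $y_1\ge-M$. Indeed, for points of the present block we have $y_1>0$, by the positivity of the inner products in Step 1. For all these points,

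$$\langle U-Z,\pi_K(x)-U\rangle=\frac SM(U_1-y_1)-1\le2S-1<0.$$

The strict inequalities persist for small $\vartheta_k$. Hence (4.3) holds for the next block.

Since $\|d'\|\ge r_0\lambda^K$, we may also take $K$ so large that the initial scale of block $j+1$ is at least $j$. The scales of the stages then tend to infinity, and $\{\bar u_n\}$ is unbounded. Once $K$ is fixed, we also require $\sum_k\vartheta_k\le2^{-j-1}\bar\theta$. This gives $\sum_n\theta_n\le\bar\theta$.

**Step 3: the trajectory in $\mathcal H_1$.** Let $\{o_n\}$ be an orthonormal basis of $\mathcal H_1$. Let $r(n)$ be the scale $r_k$ of the stage containing iteration $n$. We impose $z_n=u_n+\theta_n(u_n-u_{n-1})$ and prescribe the $\mathcal H_1$-components of the pair $(z_n-w_n,\ w_n-u_{n+1})$ as follows:

$$\big(\varepsilon r(n)o_n,\ 0\big)\quad\text{for a regular iteration},$$

$$\big(\varepsilon r(n)(o_n+o_{n+1}),\ \varepsilon r(n)o_{n+1}\big)\quad\text{for an opening iteration}.$$

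Each $o_n$-coordinate starts at zero and is nonincreasing along $u_1,z_1,w_1,u_2,\dots$. Also,

$$\langle o_n,z_n\rangle=\langle o_n,u_n\rangle\in\{0,-2\varepsilon r(n)\}.$$

This coordinate decreases by $\varepsilon r(n)$ during iteration $n$. Afterwards it changes only through inertia, with factors at most $\bar\theta$. Therefore every point $x$ of the trajectory satisfies

$$-\omega\varepsilon r(n)<-\frac{\varepsilon r(n)}{1-\bar\theta}\le\langle o_n,x-z_n\rangle\le2\varepsilon r(n).\tag{4.6}$$

**Step 4: affine pieces.** Consider stage $k$ of a block. Let $n$ be the index of its regular iteration, and write $r=r_k$ and $\Lambda_\tau=\Lambda_{k,\tau}$. Define

$$\Psi(x)=\big\langle\gamma_0\nabla\Lambda_0+\bar z_n-[Z]_k+\varepsilon ro_n,\ x-z_n\big\rangle.$$

For a small $\xi>0$, depending on the stage, define its *pieces* by

$$A_1=B_1=\tfrac\nu2\Lambda_1+\xi,\qquad A_2=A_1+\gamma_0\Lambda_a+\xi,\qquad A_3=A_2+\Psi+\xi,\qquad B_2=B_1+2\nu\Lambda_a+\xi.$$

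For stage $0$, add the piece $A_4(x)=A_3(x)+\varepsilon r\langle o_{n-1},x\rangle+\varepsilon^2r^2/2$.

As $\vartheta_k\to0$, the $\mathcal H_0$-part of $\Psi$ tends to $\gamma_0\Lambda_0$. Its $\mathcal H_1$-part is $\varepsilon r\langle o_n,x-z_n\rangle$. Along the trajectory, this part is nonnegative before $z_n$, nonpositive after $z_n$, and at most $2\varepsilon^2r^2$. The difference $A_4-A_3$ equals $\varepsilon^2r^2/2$ up to and including $z_{n-1}$, and is at most $-\varepsilon^2r^2/2$ afterwards.

For each block, choose the $\vartheta_k$ small enough, and then the numbers $\xi$ small enough. This involves only finitely many inequalities, and is done before the next block is constructed. By the signs in Step 1, together with (4.4) and (4.5), we can arrange that $\|\bar z_n-[Z]_k\|\le\varepsilon r$ and that the following hold.

**(P1)** At each point of the stage, the largest $A$-piece and the largest $B$-piece of that stage are unique and positive. They are listed below; the first two columns concern stage $0$ only.

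| point | $z_{n-1}$ | $w_{n-1}$ | $z_n$ | $w_n$ | $u_{n+1}$ |
|---|---|---|---|---|---|
| signs of $\Lambda_1,\Lambda_a,\Psi$ | $+,+,+$ | $+,+,+$ | $+,+,0$ | $+,0,-$ | $0,-,-$ |
| largest $A$-piece | $A_4$ | $A_3$ | $A_3$ | $A_2$ | $A_1$ |
| largest $B$-piece | $B_2$ | $B_2$ | $B_2$ | $B_2$ | $B_1$ |

**(P2)** All pieces of the stage are negative at the points of later stages of the same block.

**(P3)** All pieces of the stage are at most $-\nu\eta r^2/8$ at the origin and at the points of earlier blocks.

For (P3), note that (4.4) and $6\varepsilon^2\le\gamma_0\eta$ give $\Psi+\varepsilon^2r^2/2<0$ at these points when $\vartheta_k$ is small.

The gradients of the pieces have norm at most $Cr$, where $C$ does not depend on the stage. By (P3), the pieces are nonpositive on the ball of radius $\nu\eta r/(8C)$ about the origin. Since the scales tend to infinity, only finitely many pieces take a positive value on any given bounded set.

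**Step 5: the functions and the accepted steps.** List the stages by increasing block number and, within a block, in the order $K,K-1,\dots,0$. By (P2) and (P3), the pieces of a stage are negative at the points of all stages listed before it.

Following this list, assign to each stage a number $\beta\in\{\delta,\delta\sigma,\delta\sigma^2,\dots\}$, and divide its pieces by $\beta$. Choose $\beta$ so small that, at each point of the stage, the scaled pieces named in (P1) exceed all scaled pieces of the finitely many stages listed earlier.

Apply Lemma 4.1(b) to all scaled $A$-pieces, with the sets given by (P1), and call the resulting function $f_0$. Let $g$ be the supremum of $0$ and all scaled $B$-pieces. On each bounded set, $g$ is a finite maximum of affine functions. It is convex, continuous and nonnegative, depends only on the $\mathcal H_0$-component, and satisfies $g(0)=0$.

At a point of a stage, $\beta\nabla f_0$ is the gradient of the $A$-piece named in (P1), and $\beta\partial g$ contains the gradient of the named $B$-piece. By the definitions of $p$ and $q$,

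$$\nabla A_3+\nabla B_2=z_n-w_n,\qquad\nabla A_2+\nabla B_1=w_n-u_{n+1}.$$

In stage $0$, where $u_n=z_n$, we also have

$$\nabla A_4+\nabla B_2=z_{n-1}-w_{n-1},\qquad\nabla A_3+\nabla B_2=w_{n-1}-u_n.$$

By (2.1), every prescribed iteration consists of two FB steps for $f_0+g$, with the step size $\beta$ of its stage.

For a regular iteration, the two gradient differences in (1.2), multiplied by $\beta$, have norms

$$\|\nabla\Psi\|\le(\gamma_0\|\mathbf n_0\|+2\varepsilon)r\qquad\text{and}\qquad\gamma_0\|\mathbf n_a\|r.$$

For an opening iteration they have norms $\varepsilon r$ and $0$. All these numbers are at most $\gamma r$. The two FB steps together change the $h_k$-coordinate by $r$ in a regular iteration, and by $2ar\ge r$ in an opening iteration. Hence $\beta$ is admissible.

**Step 6: rejection of larger steps.** For constants $c_n>0$ to be chosen, put

$$f(x)=f_0(x)+\sum_nc_n\Big[\big(-\omega\varepsilon r(n)-\langle o_n,x-z_n\rangle\big)_+\Big]^2.$$

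Since $\langle o_n,z_n\rangle\le0$, the $n$-th term vanishes for $\|x\|\le\omega\varepsilon r(n)$. The sum is therefore finite on each bounded set, and $f$ is convex with a gradient that is Lipschitz on bounded sets. Also $f\ge0=f(0)$, so $0\in\Gamma^*$. By (4.6), $\nabla f=\nabla f_0$ on the trajectory. Thus Step 5 remains valid for $f$.

Fix any iteration $n$, with assigned step size $\beta$. There are finitely many larger trial steps $\beta'$, and each satisfies $\beta'\ge\beta/\sigma$. The trial points $w'=T_{\beta'}z_n$ do not depend on the constants $c_m$. Since $g$ is independent of $\mathcal H_1$ and $\langle\nabla f(z_n),o_n\rangle=\varepsilon r(n)/\beta$, we have

$$\langle o_n,w'-z_n\rangle=-\frac{\beta'}\beta\,\varepsilon r(n)<-\omega\varepsilon r(n).$$

Consequently $\langle\nabla f(w'),o_n\rangle\to-\infty$ as $c_n\to\infty$, and this coordinate does not depend on $c_m$ for $m\ne n$. Choose $c_n$ so large that, for each of these trial steps,

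$$\beta'\,|\langle\nabla f(w')-\nabla f(z_n),o_n\rangle|>\frac{2\gamma}{1-\gamma}\|z_n-w'\|.$$

By (1.2) and (3.3), none of these $\beta'$ is admissible. The linesearch therefore selects $\beta$, and Algorithm 3.1 generates the unbounded sequence constructed above. □

**Corollary 4.4.** *Fix $\gamma,\delta>0$ and $\sigma\in(0,1)$. Consider all runs of Algorithm 3.1 with summable inertial parameters, on all problems satisfying (A1) and (A2) in real Hilbert spaces.*

*(i) Every such run with $\liminf_n\beta_n>0$ converges weakly to a solution if and only if $\gamma<3/5$.*

*(ii) Every such run converges weakly to a solution if and only if $\gamma\le2\sqrt7-5$.*

*Both equivalences remain true if (A2) is omitted.*

*Proof.* Sufficiency follows from Theorems 3.7(a) and 3.6(a). For necessity, recall that a weakly convergent sequence is bounded. Theorem 4.2 covers $\gamma\ge3/5$ in both parts. Theorem 4.3 covers the remaining values in (ii). □

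## 5. Conclusions

The bound $\gamma<1/4$ in the weak convergence theorem of [7] can be replaced by $\gamma<3/5$, and the conclusion fails for every $\gamma\ge3/5$. If the lower bound on the step sizes is dropped and the inertia remains summable, the exact range is $\gamma\le2\sqrt7-5$. Both convergence results hold for a Fréchet differentiable smooth term, and neither threshold depends on $\delta$ or $\sigma$.

We have not determined the corresponding thresholds in a fixed finite dimension or for globally Lipschitz gradients. Nor do we claim that the bounds on nonsummable inertia in Theorems 3.6(b) and 3.7(a) are optimal.
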